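\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Corrected Capacity Approximations for Binary Insertion Channels with Small Insertion Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insertions destroy the alignment between the input and the output of a channel, which makes its capacity hard to compute. We consider two binary models with a small insertion probability $\alpha$: the simple insertion channel, which may add a random bit after an input bit, and the Gallager insertion channel, which may substitute two random bits for an input bit. Tegin and Duman stated that both capacities have the form $1+\alpha\log\alpha+G\alpha+\mathcal O(\alpha^{3/2-\epsilon})$. We give one short proof of such an expansion for both channels, with the smaller remainder $\mathcal O(\alpha^2\log^3(1/\alpha))$. The proof also shows that their values of $G$ are incorrect: the constants are approximately $-0.1542$ and $-1.1542$, rather than $0.4901$ and $-0.5865$. The argument rests on the fact that an isolated insertion can slide through an interval without changing the output. It works at finite block length for every input distribution, and it uses only Dobrushin's coding theorem and standard entropy inequalities.
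\end{abstract}

\section{Introduction}

Insertion errors arise in DNA storage and in recording systems with imperfect timing. Dobrushin \cite{dob} proved a coding theorem for channels with memoryless synchronization errors, but the resulting capacity formula is a limit that is hard to evaluate. Most work therefore concerns bounds. Achievable rates for insertion channels are derived in \cite{gal,rd,vtr}, and genie-aided upper bounds in \cite{fde}. A survey is given in \cite{cr}.

More is known when errors are rare. For the binary deletion channel with deletion probability $d$, Kalai, Mitzenmacher and Sudan \cite{kms} found the leading term of the capacity loss. Kanoria and Montanari \cite{km1} obtained the expansion $1+d\log d+(S-1-\log e)d+\mathcal O(d^{3/2-\epsilon})$, where
\begin{equation}\label{eq:S}
S=\sum_{m=1}^{\infty}2^{-m-1}m\log m\approx1.2885,
\end{equation}
and they computed the next term in \cite{km2}. Related results cover duplication channels \cite{ra} and deletion/substitution channels \cite{kd}.

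The closest work to ours is that of Tegin and Duman \cite{td}, who adapted the method of \cite{km1,km2} to the simple and Gallager insertion channels. Write $C_1(\alpha)$ and $C_2(\alpha)$ for the two capacities. The main result of \cite{td} states that they equal $1+\alpha\log\alpha+\widetilde G\alpha+\mathcal O(\alpha^{3/2-\epsilon})$, with $\widetilde G_1\approx0.4901$ and $\widetilde G_2\approx-0.5865$, respectively. The derivation reduces to stationary ergodic inputs, truncates their runs, introduces two modified insertion processes, imports run-length estimates from \cite{km2}, and makes separate case analyses for the two channels.

In this paper we prove, without any of these steps, that as $\alpha\to0$,
\begin{align}
C_1(\alpha)&=1+\alpha\log\alpha+G_1\alpha+\mathcal O\big(\alpha^2\log^3(1/\alpha)\big),\label{eq:C1}\\
C_2(\alpha)&=1+\alpha\log\alpha+G_2\alpha+\mathcal O\big(\alpha^2\log^3(1/\alpha)\big),\label{eq:C2}
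\end{align}
where
\[
G_1=S-\log e\approx-0.1542,\qquad G_2=S-1-\log e\approx-1.1542.
\]
\emph{These constants differ from those of \cite{td}, so the main result of \cite{td} is false as printed.} What we prove is its corrected form, for the same channels and with a smaller remainder. For the simple insertion channel, the discrepancy is a missing factor $1/2$ in one term.

The quantity to be understood is the entropy of the insertion positions given the input and the output. Suppose that the input segment $1001$ becomes $10001$. In the simple model, the extra zero may have followed any of the first three bits. In the Gallager model, any of the four bits may have been replaced. In both cases the possible positions form an interval. We show that well-separated insertions can be moved independently within their intervals. Conversely, the intervals can be read off from left to right once the exceptional insertions are revealed. For a uniform input, the mean logarithm of the interval length is essentially $S$ in both models. A nonuniform input may lengthen the intervals, but it also lowers the output entropy, and completing a square shows that the net gain is negligible.

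Several ideas come from earlier work. The reduction to the conditional entropy of the error pattern, the device of paying for exceptional errors by their entropy, and the use of Pinsker's inequality are from \cite{km1}. Constraining the input through the entropy of the output goes back to \cite{km2}, and the converse in \cite{kms} is also based on recovering the error pattern. For uniform sources, this conditional entropy was studied to first order in file synchronization, for deletions in \cite{mrt} and for a related insertion/deletion model in \cite{wang}. Our contribution is the interval argument of Lemma~\ref{lem:slide}, which holds for every input and replaces the alignment of runs, together with the direct converse that it permits.

Section~\ref{sec:prelim} defines the channels, and Section~\ref{sec:dec} decomposes the rate. Section~\ref{sec:main} proves the capacity approximation. Section~\ref{sec:comp} locates the discrepancy with \cite{td}, and Section~\ref{sec:conc} concludes.

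\textit{Notation:} Logarithms are binary, and $h$ is the binary entropy function. Intervals are sets of integers. We write $\|P-Q\|=\max_E|P(E)-Q(E)|$ for the total variation distance. Pinsker's inequality \cite{ct} states that $\|P-Q\|^2\le\frac{\ln2}{2}D(P\|Q)$, with the divergence measured in bits.

\section{Preliminaries}\label{sec:prelim}

Let the input $X=(X_1,\dots,X_n)$ have any distribution on $\{0,1\}^n$. The insertion pattern $A=(A_1,\dots,A_n)$ is i.i.d.\ Bernoulli$(\alpha)$, and $B_t,B_t'$, $1\le t\le n$, are fair bits. All these channel variables are independent of one another and of $X$. The output $Y$ is formed by reading $X$ from left to right. If $A_t=0$, the channel emits $X_t$. If $A_t=1$, it acts as follows.

\noindent\textbf{1) Simple Insertion Channel:} it emits $(X_t,B_t)$. For this model we set $c=0$.

\noindent\textbf{2) Gallager Insertion Channel:} it emits $(B_t,B_t')$. For this model we set $c=1$.

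Thus an insertion removes $c$ input bits and produces $1+c$ \emph{fresh} bits. We treat both models together and write $C(\alpha)=C_{1+c}(\alpha)$.

\begin{theorem}[Dobrushin \cite{dob}]\label{thm:dob}
For either model, the limit $\lim_{n\to\infty}\frac1n\max_{p_X}I(X;Y)$ exists and equals the capacity $C(\alpha)$.
\end{theorem}

Let $t_1<\dots<t_N$ be the positions with $A_t=1$, and put $t_0=0$ and $t_{N+1}=n+c$. The output has length $n+N$, so it determines $N$. For $0\le j\le N$, call $i\in[1,n]$ a \emph{$j$-match} if $X_i=Y_{i+j}$. An input bit that survives and is preceded by $j$ insertions is shifted by $j$ places. Hence insertions at positions $s_1<\dots<s_N$ in $[1,n]$ can turn $X$ into $Y$ if and only if
\begin{equation}\label{eq:compat}
\text{every } i\in(s_j,\,s_{j+1}-c] \text{ is a $j$-match},\qquad 0\le j\le N,
\end{equation}
where $s_0=0$ and $s_{N+1}=n+c$. We call such a pattern \emph{compatible} with $(X,Y)$.

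\section{Decomposing the Rate}\label{sec:dec}

Let $Z=(Y_1,\dots,Y_n)$ consist of the first $n$ output bits, and define its entropy deficit by
\[
\Delta=1-\tfrac1nH(Z)\ge0.
\]

\begin{lemma}\label{lem:dec}
Given $(X,Y)$, the pattern $A$ is uniform on the compatible patterns. Moreover,
\begin{equation}\label{eq:dec}
\tfrac1nI(X;Y)\le1-h(\alpha)-c\alpha-\Delta+\tfrac1nH(A|X,Y)+\tfrac1nH(N).
\end{equation}
If $X$ is uniform, then $\Delta=0$ and \eqref{eq:dec} is an equality.
\end{lemma}

\begin{proof}
If $y$ has length $n+k$, then $P(A=a,Y=y\,|\,X=x)=\alpha^k(1-\alpha)^{n-k}2^{-(1+c)k}$ for every compatible $a$. This gives the first claim. By the chain rule,
\begin{align*}
H(Y|X)&=H(A)+H(Y|X,A)-H(A|X,Y)\\
&=nh(\alpha)+(1+c)n\alpha-H(A|X,Y).
\end{align*}
The output is described by $Z$, $N$ and $N$ further bits, so
\[
H(Y)\le n(1-\Delta)+H(N)+n\alpha .
\]
Subtracting gives \eqref{eq:dec}. If $X$ is uniform, then given $A$ the output is uniform on $\{0,1\}^{n+N}$. In that case $\Delta=0$ and $H(Y)=H(N)+n+n\alpha$.
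\end{proof}

\section{Capacity Approximation for Both Insertion Channel Models}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1/8$ and $\ell=\lceil\log(1/\alpha)\rceil$. For the simple insertion channel $(c=0)$ and the Gallager insertion channel $(c=1)$,
\[
\big|C(\alpha)-\big(1-h(\alpha)+(S-c)\alpha\big)\big|\le16\,\ell^3\alpha^2 .
\]
\end{theorem}

Since $h(\alpha)=-\alpha\log\alpha+\alpha\log e+\mathcal O(\alpha^2)$, the theorem implies \eqref{eq:C1} and \eqref{eq:C2}.

Note that $\ell\ge3$ and $2^{-\ell}\le\alpha$. By Theorem~\ref{thm:dob}, we may assume throughout this section that $n\ge1/\alpha$ and that $n$ is a multiple of $2\ell$.

\subsection{Sliding the Insertions}

Call the insertion at $t=t_j$ \emph{isolated} if $\ell\le t\le n-\ell$ and no other insertion lies within distance $2\ell$ of $t$. For an isolated insertion, we measure how far it can move to the right and to the left by two lists of $\ell$ tests.
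\begin{itemize}
\item Test whether $t-c+1,\ t-c+2,\dots,\ t-c+\ell$ are $(j-1)$-matches. Let $U_t\in[0,\ell]$ be the number of initial successes.
\item Test whether $t,\ t-1,\dots,\ t-\ell+1$ are $j$-matches. Let $V_t\in[0,\ell]$ be the number of initial successes.
\end{itemize}
An insertion is \emph{good} if it is isolated and $U_t,V_t<\ell$. Otherwise it is \emph{bad}. Let $F$ be the set of positions of the bad insertions, and put
\[
J_j=\begin{cases}[\,t_j-V_{t_j},\ t_j+U_{t_j}\,],&\text{if $t_j$ is good},\\ \{t_j\},&\text{if $t_j$ is bad},\end{cases}
\qquad\qquad \Lambda=\E\sum_{j=1}^N\log|J_j| .
\]

\begin{lemma}\label{lem:slide}
For every input distribution, $\Lambda\le H(A|X,Y)\le\Lambda+H(F)$.
\end{lemma}

\begin{proof}
Write $J_j=[p_j,q_j]$, and put $p_0=0$ and $q_{N+1}=n+c$. Since good insertions are isolated, the intervals $J_1,\dots,J_N$ lie in $[1,n]$, are disjoint, and occur in increasing order. The true pattern satisfies \eqref{eq:compat}, and the successful tests extend its ranges of matches, so that
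\begin{equation}\label{eq:ext}
\text{every } i\in(p_j,\,q_{j+1}-c]\text{ is a $j$-match},\qquad0\le j\le N.
\end{equation}
If $t_j$ is good, the first failed test in each list shows that
\begin{equation}\label{eq:fail}
q_j-c+1\text{ is not a $(j-1)$-match},\qquad p_j\text{ is not a $j$-match}.
\end{equation}

By \eqref{eq:ext}, every $(s_1,\dots,s_N)\in J_1\times\dots\times J_N$ is compatible with $(X,Y)$. As $A$ is conditionally uniform on the compatible patterns, $H(A|X,Y)\ge\Lambda$.

For the upper bound, we claim that $J_j$ is determined by $X$, $Y$, $F$ and $t_{j-1}$. From these data, compute the largest $r\le n$ such that every $i\in(t_{j-1},r-c]$ is a $(j-1)$-match. By \eqref{eq:ext}, $r\ge q_j\ge t_j$.
\begin{itemize}
\item If $t_j$ is bad, then $F$ meets $(t_{j-1},r]$, and $t_j$ is the least element of the intersection.
\item If $t_j$ is good, then $r=q_j$ by \eqref{eq:fail}. The only insertion in $(t_{j-1},r]$ is then $t_j$, so $F$ does not meet this interval. Since $q_j\le q_{j+1}-c$, \eqref{eq:ext} and \eqref{eq:fail} show that $p_j$ is the largest $i\le r$ that is not a $j$-match.
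\end{itemize}
The data therefore tell us which case holds, and they determine $J_j$ in each case.

Now condition on $(X,Y,F)$, which fixes $N$, and reveal $t_1,\dots,t_N$ in order. Each $t_j$ lies in a set $J_j$ that is already known, so the chain rule gives $H(A|X,Y,F)\le\Lambda$. Finally, $H(A|X,Y)\le H(A|X,Y,F)+H(F)$.
\end{proof}

\subsection{Calculation of $H(A|X,Y)$}

The \emph{window} of a word $x\in\{0,1\}^n$ at $t$ is $(x_{t-\ell+1},\dots,x_{t+\ell})$, with indices taken modulo $n$. Let $\tau$ be uniform on $[1,n]$ and independent of everything else. Let $\mu_X$ and $\mu_Z$ be the laws of the windows of $X$ and $Z$ at $\tau$. Let $\pi$ be the uniform law on $\{0,1\}^{2\ell}$, and set
\[
\theta=\|\mu_X-\pi\| .
\]

\begin{lemma}\label{lem:avg}
For every input distribution,
\[
\big|\tfrac1nH(A|X,Y)-S\alpha\big|\le3\ell\alpha\theta+22\ell^2\alpha^2 .
\]
\end{lemma}

\begin{proof}
For an isolated insertion at $t$, substituting the output bits into the tests gives the following lists, each stopped after $\ell$ terms.
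\[
\begin{array}{lll}
\text{Simple:}&U_t:& B_t=X_{t+1},\quad X_{t+1}=X_{t+2},\quad X_{t+2}=X_{t+3},\ \dots\\
&V_t:& B_t=X_t,\quad X_t=X_{t-1},\quad X_{t-1}=X_{t-2},\ \dots\\[4pt]
\text{Gallager:}&U_t:& B_t=X_t,\quad B_t'=X_{t+1},\quad X_{t+1}=X_{t+2},\ \dots\\
&V_t:& B_t'=X_t,\quad B_t=X_{t-1},\quad X_{t-1}=X_{t-2},\ \dots
\end{array}
\]
Use these lists, with indices modulo $n$, to define $(U_t,V_t)$ for every $t\in[1,n]$. This pair is a fixed function of $B_t$, $B_t'$ and the window of $X$ at $t$. In particular, it is independent of $A$.

The $2\ell$ tests compare distinct pairs of neighbors in the sequence
\[
\dots,X_{t-1},X_t,B_t,X_{t+1},\dots\qquad\text{or}\qquad\dots,X_{t-1},B_t,X_t,B_t',X_{t+1},\dots,
\]
according to the model. For a uniform window, their outcomes are therefore independent fair bits. Let $U,V$ be independent with $P(U=k)=P(V=k)=2^{-k-1}$ for $k\ge0$. It follows that, in both models,
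\begin{equation}\label{eq:law}
\big\|\,\mathrm{law}(U_\tau,V_\tau)-\mathrm{law}\big(\min(U,\ell),\min(V,\ell)\big)\big\|\le\theta .
\end{equation}
Also, a union bound shows that the expected number of insertions that are not isolated is at most
\begin{equation}\label{eq:iso}
2\ell\alpha+4\ell\alpha^2n\le6\ell\alpha^2n .
\end{equation}
We use these two facts to estimate the terms in Lemma~\ref{lem:slide}.

\emph{The term $\Lambda$.} Since $P(1+U+V=m)=m2^{-m-1}$, we have $\E\log(1+U+V)=S$. Let $g(u,v)=\log(1+u+v)$ if $u,v<\ell$, and $g(u,v)=0$ otherwise, so that $0\le g\le\ell$. The event $U\ge\ell$ has probability $2^{-\ell}$, and given this event the mean of $1+U+V$ is $\ell+3$. By symmetry and Jensen's inequality,
\[
0\le S-\E g(U,V)\le2\cdot2^{-\ell}\log(\ell+3)\le2\ell\alpha .
\]
Now $\sum_j\log|J_j|$ is the sum of $g(U_t,V_t)$ over the isolated insertions. The same sum over all insertions has mean $n\alpha\,\E g(U_\tau,V_\tau)$. Hence \eqref{eq:law} and \eqref{eq:iso} give
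\begin{equation}\label{eq:Lambda}
\big|\tfrac1n\Lambda-S\alpha\big|\le\ell\alpha\theta+2\ell\alpha^2+6\ell^2\alpha^2\le\ell\alpha\theta+7\ell^2\alpha^2 .
\end{equation}

\emph{The term $H(F)$.} Put $\rho=\E|F|/n$. Again by \eqref{eq:law} and \eqref{eq:iso},
\[
\rho\le\alpha(\theta+2\cdot2^{-\ell})+6\ell\alpha^2\le\alpha\theta+7\ell\alpha^2 .
\]
Subadditivity and concavity of entropy give $H(F)\le nh(\rho)$. Bounding $h(\rho)$ by the cross-entropy with Bernoulli$(\alpha^2)$, we obtain
\begin{equation}\label{eq:HF}
\tfrac1nH(F)\le\rho\log\frac1{\alpha^2}+\log\frac1{1-\alpha^2}\le2\ell\rho+2\alpha^2\le2\ell\alpha\theta+15\ell^2\alpha^2 .
\end{equation}
Substituting \eqref{eq:Lambda} and \eqref{eq:HF} into Lemma~\ref{lem:slide} proves the claim.
\end{proof}

\subsection{Achievability}

Take $X$ i.i.d.\ Bernoulli$(1/2)$. Then $\theta=\Delta=0$, and \eqref{eq:dec} is an equality. Lemma~\ref{lem:avg} and Theorem~\ref{thm:dob} yield
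\[
C(\alpha)\ge1-h(\alpha)+(S-c)\alpha-22\ell^2\alpha^2 .
\]
Since $\ell\ge3$, this implies the lower bound in Theorem~\ref{thm:main}.

\subsection{Converse}

It remains to show that an input with large $\theta$ loses output entropy.

\begin{lemma}\label{lem:win}
For every input distribution, $\theta\le\sqrt{\ell\Delta}+6\ell\alpha$.
\end{lemma}

\begin{proof}
The windows at the positions in one residue class modulo $2\ell$ partition the coordinates of $Z$, so their entropies sum to at least $H(Z)$. Summing over the $2\ell$ classes and using concavity of entropy gives $2\ell H(Z)\le nH(\mu_Z)$. Thus
\[
D(\mu_Z\|\pi)=2\ell-H(\mu_Z)\le2\ell\Delta,
\]
and Pinsker's inequality gives $\|\mu_Z-\pi\|\le\sqrt{\ell\Delta}$.

Among the $n$ windows of $Z$, at most $2\ell$ wrap around the end. At most $4\ell N$ contain a fresh bit, because there are at most $2N$ fresh bits. Each remaining window is a copy of a window of $X$, and different positions in $Z$ come from different positions in $X$. For any set of words, the numbers of windows of $X$ and of $Z$ in that set therefore differ by at most $2\ell+4\ell N$. Taking expectations,
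\[
\|\mu_X-\mu_Z\|\le2\ell/n+4\ell\alpha\le6\ell\alpha .
\]
The triangle inequality finishes the proof.
\end{proof}

Combine Lemmas~\ref{lem:dec}, \ref{lem:avg} and \ref{lem:win} with $H(N)\le\log(n+1)$. For every input distribution,
\[
\tfrac1nI(X;Y)\le1-h(\alpha)+(S-c)\alpha+\big(3\ell^{3/2}\alpha\sqrt\Delta-\Delta\big)+40\ell^2\alpha^2+\frac{\log(n+1)}n .
\]
Completing the square gives $3\ell^{3/2}\alpha\sqrt\Delta-\Delta\le\frac94\ell^3\alpha^2$, and $\frac94\ell^3+40\ell^2\le16\ell^3$ for $\ell\ge3$. Maximizing over the input and letting $n\to\infty$ proves the upper bound in Theorem~\ref{thm:main}.\qed

\section{Comparison with the Earlier Constants}\label{sec:comp}

Theorem~\ref{thm:main} already rules out the constants of \cite{td}. This section explains where the differences arise, and it is not needed for the proof.

\subsection{Simple Insertion Channel}

The constant stated in \cite{td} is
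\[
\widetilde G_1=-\log e+\frac S2+\Sigma_1,\qquad
\Sigma_1=\frac12\sum_{a\ge1}(a+1)2^{-a}h\Big(\frac1{a+1}\Big).
\]
Since $(a+1)h(\frac1{a+1})=(a+1)\log(a+1)-a\log a$, a shift of the index shows that $\Sigma_1=S$. In \cite[Sec.~IV-C]{td}, the quantity $\alpha\Sigma_1$ is derived as the expected contribution of one input \emph{run}, and it is then used as the contribution of one input \emph{bit}. A uniform input has about $n/2$ runs, so the term should be $\Sigma_1/2$. This change turns $\widetilde G_1$ into $S-\log e=G_1$.

\subsection{Gallager Insertion Channel}

The constant stated in \cite{td} is
\[
\widetilde G_2=-\log e-1+\frac18+\frac S4+\frac14\sum_{a,b\ge1}(a+b+2)2^{-a-b}h\Big(\frac{a+1}{a+b+2}\Big).
\]
The double sum, derived in \cite[Sec.~V-C]{td}, is again normalized per run. It also pools two cases, called $\mathcal V_3$ and $\mathcal V_4$ there, whose outputs are different. The term $1/8$, derived in \cite[Sec.~V-B]{td}, counts only one of the two replacements that split a run at a given place. These are disjoint events and each leaves one bit of uncertainty, so both must be counted.

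A direct count of single replacements, each of probability $\alpha/4$, gives a check on our value. A run of length $a$ is lengthened by exactly $a+2$ replacements, one at each of its bits and one at each neighboring bit. An opposite bit is placed in a given gap inside a run by exactly two replacements. Every other replacement is identified by its output. Per bit, a uniform input has $2^{-a-1}$ runs of length $a$ and $1/2$ gaps inside runs. The resulting coefficient of $\alpha$ in $\frac1nH(A|X,Y)$ is
\[
\frac14\Big(\sum_{a\ge1}2^{-a-1}(a+2)\log(a+2)+\frac12\cdot2\log2\Big)=S,
\]
in agreement with Lemma~\ref{lem:avg}.

\section{Conclusions}\label{sec:conc}

We determined the capacities of the binary simple and Gallager insertion channels up to $\mathcal O(\alpha^2\log^3(1/\alpha))$ as $\alpha\to0$, and we corrected the linear terms stated in \cite{td}. Uniform i.i.d.\ inputs are optimal to this accuracy. The uncertainty about the position of an insertion is the same to first order in the two models, so the capacities differ by $\alpha+\mathcal O(\alpha^2\log^3(1/\alpha))$, that is, by one bit per insertion. Comparison with \cite{km1} shows that the Gallager insertion channel and the deletion channel have the same expansion through the linear term. Our argument does not determine the term of order $\alpha^2$, which would require an analysis of nearby pairs of insertions and of small perturbations of the uniform input.

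\end{document}
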